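\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{infthm}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dbar}{\overline{d}}
\newcommand{\din}{d^{\mathrm{in}}}

\title{A Short Analysis of Bidirectional Probability Estimation\\ in Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Banerjee and Lofgren on estimating
multi-step transition probabilities. Their algorithm is unbiased and accurate on
any discrete Markov chain. For chains of average degree $\dbar$ and a uniformly
random target, it resolves $\ell$-step probabilities of size $\delta$ in expected
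time $\widetilde O(\ell^{3/2}\sqrt{\dbar/\delta})$. The original proof tracks a
global invariant through individual push operations, and then treats large and
small means with two different Chernoff bounds. We use one telescoping sum and
one exponential moment. Both case analyses disappear, no concentration theorem is
quoted, and the required number of walks drops by a factor of order $1/\epsilon$,
where $\epsilon$ is the relative error.
\end{abstract}

\section{Introduction}

Many questions about a Markov chain, such as the value of a graph diffusion or of
a stationary probability, reduce to finding the chance that the chain is in a
given state at a given time. This is the \emph{multi-step transition probability}
(MSTP) estimation problem. Its input is a transition matrix $P$ on a finite or
countable set $\cS$, a source distribution $\sigma$, a target $t\in\cS$ and a
maximum length $L\ge1$. The goal is to estimate
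\[
p_\ell:=\sigma P^\ell e_t,\qquad \ell=1,\dots,L.
\]
Here $\sigma$ is a row vector and $e_t$ is the column vector indicating $t$.

Plain Monte Carlo needs about $1/\delta$ walks to detect a probability $\delta$.
Banerjee and Lofgren~\cite{BL} showed that on sparse chains, a little work
backwards from $t$ brings the average cost down to about $1/\sqrt\delta$. This
paper gives a simpler proof of their result, for the same algorithm.

\subsection{Our Results}

The result of~\cite{BL} consists of two guarantees for their
\texttt{Bidirectional-MSTP} algorithm. We prove both.

\begin{infthm}[Informal; see Section~\ref{sec:analysis}]
For every chain, source and target, the estimates $\widehat p_\ell$ are unbiased.
With high probability, $|\widehat p_\ell-p_\ell|<\max\{\epsilon p_\ell,\delta\}$
holds for all $\ell\le L$ at once.
\end{infthm}

\begin{infthm}[Informal; see Section~\ref{sec:analysis}]
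On a finite chain with average degree $\dbar$, the running time averaged over
targets is $\widetilde O(L^{3/2}\sqrt{\dbar/\delta})$.
\end{infthm}

The proof is shorter than the original for two reasons.
\begin{itemize}[leftmargin=*]
\item \textbf{Reverse work.} The original proof shows by induction that each push
preserves an identity involving all levels and all powers of $P$. It separates
pushes above, at and below level $\ell$. We only record that each level holds what
the previous level sent it. Adding these equations gives the identity.
\item \textbf{Forward work.} The original proof splits on whether the mean score
of a walk exceeds $\delta/(2e)$, and quotes a different Chernoff bound on each side.
We use the two terms of $\max\{\epsilon p_\ell,\delta\}$ in the same calculation.
The only probabilistic tools are Markov's inequality and the union bound.
\end{itemize}
The second change also strengthens the result. The number of walks needed is
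proportional to $1/\epsilon$ in place of $1/\epsilon^2$, and so the running time
is proportional to $1/\sqrt\epsilon$ in place of $1/\epsilon$.

\subsection{Existing Analyses of MSTP-Estimation}

The simplest earlier proof of the full result that we know is the one
in~\cite{BL}; see also \cite[Chapter~4]{thesis}. It builds on the push invariant
of Andersen et al.~\cite{ABC} and on FAST-PPR~\cite{FAST}. The PageRank analogue
in~\cite{BiPPR} uses the same two Chernoff bounds, and later work on effective
resistance quotes the invariant from~\cite{BL} as a lemma
\cite[Lemma~2.4]{CWW}. Recent analyses of bidirectional PageRank estimators use
variance bounds~\cite{TW,BJTWY26}. These are short, but a variance bound alone does
not give logarithmic dependence on the failure probability. Taking a median of
repetitions does, but it changes the estimator and in general biases it.

Our tools are standard, and our contribution is their use to shorten this proof.
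Kloster and Gleich~\cite{KG} treat level-by-level pushes for the heat kernel as
relaxation of a block bidiagonal linear system. Equation~\eqref{eq:balance} below
is the residual equation of such a system, and theirs is the closest precedent for
our proof of Lemma~\ref{lem:tel}. Similar telescoping underlies martingale control
variates~\cite{HG}. The exponential moment calculation is Bernstein's classical
method, and a Bernstein-type inequality is used for PageRank in~\cite{FORA}. The
averaging over targets is due to Lofgren and Goel~\cite{LG}; we use it in the form
presented in \cite[Section~3.1.3]{BJTWY25}.

\section{The Bidirectional MSTP Estimator}

\subsection{Algorithm}

Fix a relative error $\epsilon>0$, a threshold $\delta\in(0,1]$ and a failure
probability $p_f\in(0,1)$. Algorithm~\ref{alg:main} restates the estimator
of~\cite{BL}. At each level $i\ge0$ it keeps two nonnegative column vectors, an
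estimate $q^i$ and a residual $r^i$.

\begin{algorithm}[ht]
\caption{\texttt{Bidirectional-MSTP} (Banerjee and Lofgren)}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $P,\sigma,t,L,\delta$, reverse threshold $\delta_r>0$, accuracy parameter $c$
\STATE Start with $r^0=e_t$ and all other vectors zero.
\FOR{$i=0,1,\dots,L$}
\WHILE{some state $v$ has $x:=r^i[v]>\delta_r$}
\STATE \emph{Push $(v,i)$:} move $x$ from $r^i[v]$ to $q^i[v]$, and add $xPe_v$ to $r^{i+1}$.
\ENDWHILE
\ENDFOR
\STATE Sample $n_f=\lceil cL\delta_r/\delta\rceil$ independent walks $(V_0,\dots,V_L)$ with $V_0\sim\sigma$.
\STATE For each walk and each $1\le\ell\le L$, draw an independent uniform
$k\in\{0,\dots,\ell-1\}$ and record the score $S_\ell=\ell\,r^{\ell-k}[V_k]$.
\RETURN $\widehat p_\ell=\sigma q^\ell+(\text{average of the $n_f$ scores }S_\ell)$, for $\ell=1,\dots,L$.
\end{algorithmic}
\end{algorithm}

The draw of $k$ is written as $\mathit{Uniform}[0,\ell]$ in~\cite{BL}. We read it
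as having $\ell$ values, as the weight $\ell$ requires. The value $k=\ell$ is not
needed, because $r^0=0$ after the first push. In the degenerate setting
$\delta_r\ge1$ nothing is pushed, and we take the plain Monte Carlo score
$S_\ell=r^0[V_\ell]$. The final residuals lie in $[0,\delta_r]$ and $V_k$ has law
$\sigma P^k$, so by construction
\begin{equation}\label{eq:score}
0\le S_\ell\le L\delta_r
\qquad\text{and}\qquad
\EE S_\ell=\sum_{i=0}^{\ell}\sigma P^{\ell-i}r^i .
\end{equation}

We count time as in~\cite{BL}. Sampling a start or a transition takes unit time,
as does accessing an entry of $\sigma$ or of a sparse vector. A push at $v$ costs
$\din(v)+1$, where $\din(v)=|\{u:P[u,v]>0\}|$. (On an infinite chain, the pushed
states must have finite in-degree for the algorithm to run.) For finite $\cS$, let
$\dbar\ge1$ be the average of $\din(v)$.

\subsection{Some Intuition Behind the Proof}

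Power iteration would compute $P^\ell e_t$ by multiplying by $P$ repeatedly. The
reverse phase does the same, except that before each multiplication it sets aside
the entries that are at most $\delta_r$. The part kept at step $i$ is $q^i$, and
the part set aside is $r^i$. Had it been kept, $r^i$ would have added
$\sigma P^{\ell-i}r^i$ to the answer. The walks estimate the sum of these missing
amounts.

The permitted error $\Delta=\max\{\epsilon p_\ell,\delta\}$ then helps twice. The
bound $\Delta\ge\epsilon p_\ell$ controls the second moment of a score in terms of
$\Delta$, which gives a tail exponent linear in $\Delta$. The bound
$\Delta\ge\delta$ makes that exponent large. We never need to know which of the
two terms is bigger.

\subsection{Performance Analysis}\label{sec:analysis}

We start with the identity behind both theorems, which is the invariant
of~\cite{BL}.

\begin{lemma}\label{lem:tel}
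For every $\ell\ge0$, we have
$\;P^\ell e_t=q^\ell+\sum_{i=0}^{\ell}P^{\ell-i}r^i$.
\end{lemma}

\begin{proof}
The amounts pushed at level $i-1$ are the entries of $q^{i-1}$, so level $i$
receives $Pq^{i-1}$ in total. Its own pushes only move mass from $r^i$ to $q^i$.
Thus
\begin{equation}\label{eq:balance}
q^0+r^0=e_t,\qquad q^i+r^i=Pq^{i-1}\quad(i\ge1).
\end{equation}
Multiply the $i$th equation by $P^{\ell-i}$ and add over $i=0,\dots,\ell$. The
terms $P^{\ell-i}q^i$ with $i<\ell$ appear on both sides and cancel.
\end{proof}

Accuracy now follows from a single exponential moment.

\begin{theorem}\label{thm:acc}
Let $\eta=\min\{\epsilon,3\}$ and $c\ge(4/\eta)\ln(2L/p_f)$. For every
$P,\sigma,t$ and every $\delta_r>0$, the estimates returned by
Algorithm~\ref{alg:main} are unbiased. With probability at least $1-p_f$,
\[
|\widehat p_\ell-p_\ell|<\max\{\epsilon p_\ell,\delta\}
\qquad\text{for all }\ell=1,\dots,L.
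\]
\end{theorem}

\begin{proof}
Fix $\ell$. Lemma~\ref{lem:tel} and \eqref{eq:score} give
$p_\ell=\sigma q^\ell+\EE S_\ell$. Hence $\widehat p_\ell$ is unbiased and
$\EE S_\ell\le p_\ell$. Rescale the score and the permitted error:
\[
X=\frac{S_\ell}{L\delta_r}\in[0,1],\qquad
a=\frac{\max\{\epsilon p_\ell,\delta\}}{L\delta_r}.
\]
The first term of the maximum gives $\EE X^2\le\EE X\le a/\eta$, and the second
gives $n_fa\ge c$.

For $|x|\le3/2$ we have $e^x\le1+x+x^2$, since $j!\ge2\cdot3^{j-2}$ for $j\ge2$
bounds the terms of degree at least two by $(x^2/2)(1+\frac12+\frac14+\cdots)$.
So for either choice of $\lambda=\pm\eta/2$,
\[
\EE e^{\lambda X}\le1+\lambda\EE X+\lambda^2\EE X^2
\le\exp(\lambda\EE X+\eta a/4).
\]
Let $Z$ be the sum of $X-\EE X$ over the $n_f$ independent walks. Then
$\EE e^{\lambda Z}\le e^{n_f\eta a/4}$. The estimate $\widehat p_\ell$ fails
exactly when $|Z|\ge n_fa$, and Markov's inequality gives
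\[
\PP\big[|Z|\ge n_fa\big]
\le\frac{\EE e^{\eta Z/2}+\EE e^{-\eta Z/2}}{e^{n_f\eta a/2}}
\le2e^{-n_f\eta a/4}\le2e^{-\eta c/4}\le\frac{p_f}{L}.
\]
A union bound over $\ell$ finishes the proof.
\end{proof}

The same lemma bounds the running time.

\begin{theorem}\label{thm:time}
Let $\cS$ be finite, let $t$ be uniform on $\cS$, and let $c$ be as in
Theorem~\ref{thm:acc}. Algorithm~\ref{alg:main} has expected running time
$O(L\dbar/\delta_r+Ln_f)$. For $\delta_r=\sqrt{\dbar\delta/(cL)}$ this is
$O(L^{3/2}\sqrt{c\dbar/\delta})$. In particular, for $\epsilon\le3$ and the least
allowed $c$, it is
\[
O\left(L^{3/2}\sqrt{\frac{\dbar\,\ln(2L/p_f)}{\epsilon\delta}}\right).
\]
\end{theorem}

\begin{proof}
The walks cost $O(Ln_f)$. Finding the states to push and computing the products
$\sigma q^\ell$ can be charged to the pushes. Each push of $(v,i)$ adds more than
$\delta_r$ to $q^i[v]$, while $q^i[v]\le P^i[v,t]$ by Lemma~\ref{lem:tel}. So the
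pushes cost at most
\[
\frac1{\delta_r}\sum_{i=0}^{L}\sum_{v\in\cS}(\din(v)+1)\,P^i[v,t].
\]
The average of $P^i[v,t]$ over $t$ is $1/|\cS|$, so this expression has mean
$(L+1)(\dbar+1)/\delta_r$. Substituting $\delta_r$ and $n_f$ gives the remaining
claims.
\end{proof}

\paragraph{Comparison with the original statements.}
The proof is now complete. The following checks show that nothing in the result
of~\cite{BL} has been lost. Two of them concern slips in its printed parameters.
\begin{itemize}[leftmargin=*]
\item \emph{The constant $c$.} The choice in~\cite{BL} is
$c=\max\{6e/\epsilon^2,1/\ln2\}\ln(2L/p_f)$. Theorem~\ref{thm:acc} allows this for
every $\epsilon>0$, because $4/\epsilon\le6e/\epsilon^2$ for $\epsilon\le3$, and
$4/3<1/\ln2$. The hypothesis $\delta_r>\delta$ made there is not needed.

\item \emph{The number of walks.} Our $n_f$ is the one used in the algorithm and
proofs of~\cite{BL}. The statement of their Theorem~1 omits its factor $L$, but
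that factor is needed. Take $\delta_r=1/L$ and $\delta=1/L^2$. Let $t$ and $z$ be
absorbing, and let $u$ move to $t$ with probability $1/L$ and otherwise stay put.
Start at $u$ with probability $2\delta$, and otherwise at $z$. Then
$p_L\ge2\delta(1-1/e)>\delta$, while $\widehat p_L=0$ unless some walk starts at
$u$. With only $\lceil c\delta_r/\delta\rceil$ walks, that event has probability at
most $2c/L+2\delta$. For fixed $\epsilon\le1$ and $p_f$, the estimate therefore
fails with probability tending to $1$ as $L\to\infty$.

\item \emph{The reverse threshold.} The threshold printed in their Theorem~2 is of
order $\sqrt{\delta/(cL)}$, without our factor $\sqrt{\dbar}$. For bounded $\dbar$,
Theorem~\ref{thm:time} gives the stated time with that choice too. For unbounded
$\dbar$ the printed choice does not suffice. Fix $L=2$, $\epsilon$ and $p_f$, and
let $P$ be uniform on $N=\lceil1/\delta_r\rceil-1$ states. Every state is pushed at
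level $1$, at total cost $\Theta(N^2)=\Theta(1/\delta)$, whereas
$\sqrt{\dbar/\delta}=\Theta(\delta^{-3/4})$.
\end{itemize}

\section{Applications of the Argument}

The accuracy proof uses only \eqref{eq:score}, \eqref{eq:balance} and
nonnegativity, so it adapts easily to variants of the algorithm. We give two.

\begin{itemize}[leftmargin=*]
\item \textbf{Hitting probabilities.} A variant for first visits is sketched
without proof in~\cite{BL}. Let $Q$ be $P$ with column $t$ set to zero. The first
visit to $t$ after time $0$ occurs at time $\ell$ with probability
$\sigma Q^{\ell-1}Pe_t$. Take $\delta_r<1$, and push with $P$ at level $0$ and with
$Q$ afterwards. Then $q^1+r^1=Pe_t$ and $q^i+r^i=Qq^{i-1}$ for $i\ge2$. These
equations telescope to
\[
Q^{\ell-1}Pe_t=q^\ell+\sum_{i=1}^{\ell}Q^{\ell-i}r^i .
\]
The forward phase must change too: we set a score to zero if
$t\in\{V_1,\dots,V_k\}$, which makes its mean
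$\sum_{i=1}^\ell\sigma Q^{\ell-i}r^i$. The proof of Theorem~\ref{thm:acc} now
applies unchanged. So does the bound $O(L\dbar/\delta_r+Ln_f)$, because $Q\le P$
entrywise.

\item \textbf{Undirected graphs.} Let $P$ be the simple random walk on a finite
undirected graph without isolated vertices. The row vector $d$ of degrees
satisfies $dP=d$. At levels $i\ge1$, push only the excess $x=r^i[v]-\delta_r$.
Equations \eqref{eq:score} and \eqref{eq:balance} still hold, and so does
Theorem~\ref{thm:acc}. Multiplying Lemma~\ref{lem:tel} at $\ell=L$ by $d$ gives
$\sum_{i=0}^L d\,r^i\le d[t]$. A pair pushed at a level $i\ge1$ is pushed once and
keeps residual $\delta_r$, so the degrees of these pairs sum to at most
$d[t]/\delta_r$. The push at level $0$ occurs only if $\delta_r<1$. Hence all
pushes together cost $O(d[t]/\delta_r)$. Choosing
$\delta_r=\sqrt{d[t]\delta/c}\,/L$ gives running time
\[
O\big(L\sqrt{c\,d[t]/\delta}\big)\qquad\text{for every target }t.
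\]
Worst-case bidirectional bounds on undirected graphs go back to~\cite{LBG15}.
Leaving a fixed residual behind to bound the explored volume is an idea from local
PageRank computation~\cite{FRSCM,CWY}.
\end{itemize}

{\small
\begin{thebibliography}{99}

\bibitem{BL} S.~Banerjee and P.~Lofgren. Fast bidirectional probability estimation
in Markov models. \emph{NIPS}, 2015. arXiv:1507.05998.

\bibitem{thesis} P.~Lofgren. \emph{Efficient Algorithms for Personalized PageRank}.
PhD thesis, Stanford University, 2015. arXiv:1512.04633.

\bibitem{ABC} R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni and
S.-H.~Teng. Local computation of PageRank contributions. \emph{WAW}, 2007.

\bibitem{FAST} P.~Lofgren, S.~Banerjee, A.~Goel and C.~Seshadhri. FAST-PPR: Scaling
personalized PageRank estimation for large graphs. \emph{KDD}, 2014.

\bibitem{BiPPR} P.~Lofgren, S.~Banerjee and A.~Goel. Personalized PageRank
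estimation and search: A bidirectional approach. \emph{WSDM}, 2016.
arXiv:1507.05999.

\bibitem{CWW} G.~Cui, H.~Wang and Z.~Wei. Mixing time matters: Accelerating
effective resistance estimation via bidirectional method. arXiv:2503.02513, 2025.

\bibitem{TW} M.~Thorup and H.~Wang. Instance-optimality of bidirectional PageRank
estimation. arXiv:2512.16087, 2025.

\bibitem{BJTWY26} C.~Bertram, M.~V.~Jensen, M.~Thorup, H.~Wang and S.~Yan.
Instance-optimality of single-pair personalized PageRank. arXiv:2611.12198, 2026.

\bibitem{KG} K.~Kloster and D.~F.~Gleich. Heat kernel based community detection.
\emph{KDD}, 2014. arXiv:1403.3148.

\bibitem{HG} S.~G.~Henderson and P.~W.~Glynn. Approximating martingales for
variance reduction in Markov process simulation. \emph{Mathematics of Operations
Research}, 27(2), 2002.

\bibitem{FORA} S.~Wang, R.~Yang, X.~Xiao, Z.~Wei and Y.~Yang. FORA: Simple and
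effective approximate single-source personalized PageRank. \emph{KDD}, 2017.

\bibitem{LG} P.~Lofgren and A.~Goel. Personalized PageRank to a target node.
arXiv:1304.4658, 2013.

\bibitem{BJTWY25} C.~Bertram, M.~V.~Jensen, M.~Thorup, H.~Wang and S.~Yan.
Estimating random-walk probabilities in directed graphs. arXiv:2504.16481, 2025.

\bibitem{LBG15} P.~Lofgren, S.~Banerjee and A.~Goel. Bidirectional PageRank
estimation: From average-case to worst-case. \emph{WAW}, 2015. arXiv:1507.08705.

\bibitem{FRSCM} K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng and
M.~W.~Mahoney. Variational perspective on local graph clustering.
\emph{Mathematical Programming}, 174, 2019.

\bibitem{CWY} G.~Cui, Z.~Wei and M.~Yang. Revisiting local push: Faster algorithms
and optimal query complexity for PageRank and effective resistance.
arXiv:2609.12076, 2026.

\end{thebibliography}
}
\end{document}
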